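# Offline Policy Evaluation from Trajectories: Sharp Exponential Rates at Constant Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Rakhlin, Sekhari and Wei (2024) showed that evaluating a policy from logged trajectories can require exponentially many samples under value function realizability. Their instances have concentrability $O(H^3)$ and target accuracy $O(1/H)$. We prove hardness at constant concentrability and constant accuracy, and we identify the base of the exponential. For function classes of bounded size we obtain three results. 1) When the behavior policy is unknown, the problem is hard even if actions have no effect on transitions. For such MDPs with horizon $H$ and any concentrability $C>1$, the minimax sample complexity is $S(C)^{H+o(H)}$, where $S(C)>1$ is Specht's ratio. 2) For arbitrary two-action MDPs in which every policy has concentrability at most $C$, the complexity is exponential in $H$ for each $C>2$, and its base is $(1+o(1))\,C/(e\log C)$ as $C\to\infty$. A lower bound of the same kind holds for policy optimization. 3) When the behavior policy is known and uniform on two actions, the complexity at accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2}\min\{2^H,\sqrt{C\,2^H}\})$ for every $C\ge4$.

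## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a target policy, given episodes logged by a different behavior policy. Two assumptions are standard when the state space is large. *Realizability* provides a small class of functions that contains the target's action-value function. *Concentrability* bounds the ratio between the target's occupancy measure and that of the data.

Together with Bellman completeness, these assumptions give polynomial sample complexity (Chen and Jiang, 2019). On their own they do not, as Foster et al. (2022) showed for data made of isolated transitions.

Jia et al. (2024, Theorem 4.2) extended the negative result to complete trajectories. With two actions, two candidate value functions and concentrability $O(H^3)$, they state that $2^{\Omega(H)}$ trajectories are needed for accuracy of order $1/H$. Their reduction repeats each layer $K$ times, so the hard MDP has horizon $\widetilde H=(H-1)K+1$. On $n$ trajectories the reduction incurs an error of order $nH2^{-K}$, so $K$ must be of order $\log n$. In terms of the actual horizon, the argument therefore gives $2^{\Omega(\sqrt{\widetilde H})}$. On the positive side, they show that a number of samples polynomial in $C^H$ suffices if each action is logged with probability at least $1/C$. This leaves a wide gap, and we ask:

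> *How does the sample complexity grow with the horizon when concentrability and accuracy are constants?*

We first show that it grows exponentially for every concentrability coefficient $C>1$, and that no shift in the state distribution is needed. In our hard instances the transitions ignore the action, so all policies visit each state with the same probability. The lower bound is $S(C)^{H-o(H)}$, where $H$ is the actual horizon and

$$
S(\Lambda)=\frac{(\Lambda-1)\,\Lambda^{1/(\Lambda-1)}}{e\log\Lambda},\qquad S(1)=1,
$$

is the ratio introduced by Specht (1960) to reverse the arithmetic–geometric mean inequality. If all policies must have concentrability at most $C$, the base becomes $S(C-1)$. This exceeds one for every $C>2$, and $2$ is the smallest coefficient possible with two actions. At the level $C=H^3$ considered by Jia et al., our bound is $H^{(3-o(1))H}$.

We then give an estimator that attains the same base on these MDPs, so the base is exact. For arbitrary dynamics under all-policy concentrability, the same estimator has base $(1+o(1))\,C/(e\log C)$ as $C\to\infty$. This matches the lower bound, including the constant $e$.

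The lower bounds above use a behavior policy that the learner does not know. Our last result treats a known, uniform behavior policy, and determines the sample complexity up to a universal constant for classes of bounded size. At constant concentrability it is of order $2^{H/2}/\varepsilon^2$. In this case realizability reduces the $2^H$ cost of importance sampling to its square root, and no further.

## 2 Preliminaries

### 2.1 Markov Decision Process

We use the model of Jia et al. (2024). An MDP $M$ has finite layers $\mathcal X_1,\dots,\mathcal X_H$, a finite action set $\{1,2,\dots\}$, an initial distribution $\rho$, a transition kernel $T$, and random rewards in $[-1,1]$. The reward and the next state are independent given the state and action. All value functions vanish at a dummy final state $x_{H+1}$.

For a Markov policy $\pi$, we write $d_h^\pi$ for its occupancy measure at layer $h$, and $V^\pi,Q^\pi$ for its value functions. We call $M$ **exogenous** if $T(\cdot\mid x,a)$ does not depend on $a$. Logarithms are natural.

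### 2.2 Offline RL Preliminaries

The evaluation policy $\pi_e$ is deterministic. We label actions so that it always plays action $1$. The data are $n$ independent trajectories $(x_h,a_h,r_h)_{h\le H}$ of a Markov behavior policy $\pi_b$. We put $\mu_h=d_h^{\pi_b}$ and call $\pi_b(1\mid x)$ the **propensity** of $x$.

**Concentrability.** With the convention $0/0=0$, let

$$
\mathsf C^\pi=\max_{h,x,a}\frac{d_h^\pi(x,a)}{\mu_h(x,a)},\qquad \mathsf C_{\rm e}=\mathsf C^{\pi_e},\qquad \mathsf C_{\rm all}=\sup_\pi \mathsf C^\pi .
$$

In an exogenous MDP, taking minima over reachable states,

$$
\mathsf C_{\rm e}=1/\min_x\pi_b(1\mid x),\qquad \mathsf C_{\rm all}=1/\min_{x,a}\pi_b(a\mid x). \tag{1}
$$

**Function approximation.** The learner has a finite class $\mathcal F$ of maps from state-action pairs to $[-1,1]$. We always assume realizability: $Q^{\pi_e}\in\mathcal F$.

**The evaluation problem.** An OPE problem is a tuple $(M,\pi_e,\pi_b,\mathcal F)$. The learner sees the state and action spaces, $\pi_e$, $\mathcal F$ and the data. It must estimate $J=\mathbb E_{x\sim\rho}V^{\pi_e}(x)$.

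For a family $\mathfrak G$ of problems, $N_\varepsilon(\mathfrak G)$ is the least $n$ for which some estimator has error at most $\varepsilon$ with probability at least $2/3$ on every member. Our lower bounds on $N_\varepsilon$ also hold when success means expected error at most $\varepsilon$, which is the criterion of Jia et al.

## 3 State Aggregation without State Distribution Shift

Group into *cells* the states on which all functions in $\mathcal F$ agree. When no state appears twice in the data, the cell is essentially all that a learner can use. Jia et al. capture this by an aggregated transition model, which averages $T(\cdot\mid x,1)$ over a cell with weights $\mu_h(x,1)$. These weights contain the propensity. The aggregated model can therefore drift away from the data even when no true policy does.

**Example 3.1.** A state is a pair $(k,s)$, where $s$ is a fresh $\mathrm{Bernoulli}(\tau)$ bit and $k$ is the sum of all earlier bits. The cell records only $k$. The propensity is $\beta$ if $s=1$ and $\alpha<\beta$ if $s=0$. Put $\Lambda=\beta/\alpha$.

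Under every policy the count grows at rate $\tau$. In the aggregated model it grows at rate

$$
\sigma=\Pr(s=1\mid a=1)=\frac{\tau\Lambda}{1-\tau+\tau\Lambda}.
$$

The final counts that are typical of the aggregated model thus have probability $\exp(-H\,\mathrm{kl}(\sigma\|\tau)+o(H))$ in the data, where $\mathrm{kl}$ is the binary relative entropy. The maximum of $\mathrm{kl}(\sigma\|\tau)$ over $\tau$ is $\log S(\Lambda)$.

The hidden bit is redrawn at every step, so the sequence of cells and actions is itself Markov. This is why our construction needs no repeated layers.

## 4 Main Lower Bounds for Offline Policy Evaluation

### 4.1 Unknown Behavior Policy

**Theorem 4.1.** *Let $0<\alpha<\beta\le1$, $\Lambda=\beta/\alpha$, $\varepsilon\in(0,1/8]$ and $H\ge1+8\max\{1,(\log\Lambda)^{-3}\}$. There is a family $\mathfrak G$ of realizable OPE problems of horizon $H$ such that:*

*(a) all members have two actions, the same state space, and the same class $\mathcal F$, with $|\mathcal F|=2$;*

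*(b) every member is exogenous, and all its propensities lie in $\{\alpha,\beta\}$.*

*Furthermore,*

$$
N_\varepsilon(\mathfrak G)\ \ge\ 2^{-13}\,\varepsilon^{-2}\,S(\Lambda)^{H-1}\,\Lambda^{-6H^{2/3}} .
$$

By (1), the choice $(\alpha,\beta)=(1/C,1)$ gives $\mathsf C_{\rm e}=C$ and base $S(C)$. The choice $(1/C,\,1-1/C)$ gives $\mathsf C_{\rm all}=C$ and base $S(C-1)$. The constants are absolute, so $C$ may also grow with $H$.

The proof is in Appendix C, and we describe its idea here. We turn Example 3.1 into two MDPs indexed by a sign $\theta$. Each pays a final reward whose mean is proportional to $\theta$ on the rare, large counts. Earlier payments are chosen so that $Q^{\pi_e}$ is constant on cells and equals the value in the aggregated model.

These earlier payments must not reveal $\theta$, even jointly with the action and the next cell. The transitions must also ignore the action. We meet both requirements by adding a little noise to the propensity. The noise lets us construct a function $\psi$ of the hidden state with $\mathbb E[\psi\mid s,a]=\mathbb E[s\mid a]$. We use $\psi$ to split each payment into an immediate part and a delayed part, and neither part reveals the sign.

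Jia et al. ask whether their lower bound extends to policy optimization. Liu et al. (2026) prove such a bound when only the optimal policy is covered. Our construction gives one when all policies are covered.

**Corollary 4.2.** *Fix $C>4$ and $\varepsilon\in(0,1/16]$. Over two-action problems with $Q^\star\in\mathcal F$, $|\mathcal F|=2$ and $\mathsf C_{\rm all}\le C$, finding an $\varepsilon$-optimal policy with probability $2/3$ requires $S(C/2-1)^{H-O(H^{2/3})}$ trajectories.*

### 4.2 Known Uniform Behavior Policy

If the propensities are known, an exogenous problem is solved by weighting each reward by a single inverse propensity. With general dynamics, the problem stays hard at constant concentrability even under uniform logging.

**Theorem 4.3.** *Let $H\ge2$, $C\ge4$ and $\varepsilon\in(0,1/8]$. There is a family $\mathfrak G$ of realizable two-action OPE problems of horizon $H$, with uniform $\pi_b$, $\mathsf C_{\rm e}\le C$ and a common class of size two, such that*

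$$
N_\varepsilon(\mathfrak G)\ \ge\ 2^{-14}\,\varepsilon^{-2}\min\big\{2^H,\sqrt{C\,2^H}\big\}.
$$

The proof is in Appendix D. It splits the episode into two parts, and a trajectory is informative only if it follows $\pi_e$ through one of them. The first part is a single block of the resetting gadget of Jia et al. The second consists of states that $\pi_e$ never reaches, as in the over-coverage construction of Foster et al. (2022).

## 5 Upper Bounds

Our estimator is a pairwise tournament with a parameter $p\ge2$. It does not need to know $\pi_b$. Write

$$
v_f(x)=f(x,1),\qquad \langle t\rangle=\operatorname{sgn}(t)|t|^{p-1},\qquad \xi=\frac1{2pH},
$$

and let $\widehat{\mathbb E}$ denote the sample mean.

**Algorithm 1.** For $f,f'\in\mathcal F$ and $h\le H$, put $g=(v_f-v_{f'})/2$ and

$$
X_h(f,f')=\mathbf 1\{a_h=1\}\Big[\langle g(x_h)\rangle\big(v_f(x_h)-r_h-v_f(x_{h+1})\big)-\xi\,|g(x_h)|^p\Big].
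$$

Choose $\hat f\in\arg\min_f\max_{f',h}\widehat{\mathbb E}\,X_h(f,f')$ and return $\hat J=\widehat{\mathbb E}\,v_{\hat f}(x_1)$.

For $C\ge1$, let $\bar S(C)\ge1$ be the solution of $e\,\bar S\log\bar S=C-1$. It satisfies $\bar S(C)<C$ whenever $C>1$.

**Theorem 5.1.** *Let $p\ge2$ and $\varepsilon,\delta\in(0,1)$. Consider a realizable problem in one of the following cases.*

*(a) The state marginals of $d_h^{\pi_e}$ and $\mu_h$ agree for all $h$, and the propensities lie in $[\alpha,\beta]\subset(0,1]$ on their support. With $\Lambda=\beta/\alpha$, put*

$$
A=1/\alpha,\qquad \kappa=S(\Lambda)\exp\Big(\frac{3\log^2\Lambda}{8(p-1)}\Big).
$$

*(b) The dynamics are arbitrary and $\mathsf C_{\rm all}\le C$. Put*

$$
A=1,\qquad \kappa=\bar S(C)\,\big(e\bar S(C)\big)^{1/(2p-2)}.
$$

*Then Algorithm 1 satisfies $|\hat J-J|\le\varepsilon$ with probability at least $1-\delta$, provided that*

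$$
n\ \ge\ 168\,A\,p^2H^2\,\kappa^H\,(4/\varepsilon)^p\,\log\big(4H|\mathcal F|^2/\delta\big).
$$

The proof is in Appendix E. It shows that, up to statistical error, the $p$-th moment of the winner's error shrinks by at most about a factor $\kappa$ per layer. This error is zero after layer $H$, so it must be small at layer $1$.

Taking $p=2+\sqrt H$ and combining Theorems 4.1 and 5.1 with (1) gives the following.

**Corollary 5.2.** *Fix $\varepsilon\in(0,1/8]$ and an upper bound, at least two, on $|\mathcal F|$. Let $N_H$ be the sample complexity of all realizable two-action problems of horizon $H$ in the stated class.*

*(a) For exogenous problems with $\mathsf C_{\rm e}\le C$, where $C>1$, we have $\lim_{H}N_H^{1/H}=S(C)$.*

*(b) For exogenous problems with $\mathsf C_{\rm all}\le C$, where $C>2$, we have $\lim_H N_H^{1/H}=S(C-1)$.*

*(c) For arbitrary problems with $\mathsf C_{\rm all}\le C$, where $C>2$,*

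$$
1<S(C-1)\le\liminf_H N_H^{1/H}\le\limsup_H N_H^{1/H}\le\bar S(C).
$$

*Both $S(C-1)$ and $\bar S(C)$ are $(1+o(1))\,C/(e\log C)$ as $C\to\infty$.*

Theorem 4.3 is also tight. The matching estimator fits $\mathcal F$ to importance-weighted returns from the late part of the episode, and applies importance sampling to the early part.

**Theorem 5.3.** *Let $\varepsilon,\delta\in(0,1)$. For realizable two-action problems with uniform $\pi_b$ and $\mathsf C_{\rm e}\le C$, error at most $\varepsilon$ is achievable with probability $1-\delta$ from*

$$
O\Big(\varepsilon^{-2}\min\big\{2^H,\sqrt{C\,2^H}\big\}\log(4|\mathcal F|/\delta)\Big)
$$

*trajectories.*

## 6 Conclusion

Under realizability alone, evaluation from trajectories is exponentially hard at constant concentrability and constant accuracy. When the behavior policy is unknown, this requires only that propensities vary among states that the function class cannot tell apart. We end with two remarks.

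**Do Trajectories Change the Base?** The analysis of Algorithm 1 treats each layer separately, so it also applies to independent transitions drawn from each $\mu_h$. A set of one such transition per layer can be simulated from $H$ trajectories. Hence the bases in Corollary 5.2(a) and (b) are the same for trajectories and for the admissible data of Jia et al.

**What Is Not Settled Here?** For arbitrary dynamics and a fixed $C$, Corollary 5.2(c) locates the base only within an interval. Our lower bounds do not address the dependence on $|\mathcal F|$. They also do not cover the case in which the behavior policy is known and all policies are covered.

## Appendix A. Related Works

**Lower Bounds in Offline RL.** The closest work is Jia et al. (2024). Like them and Foster et al. (2022), we hide latent states behind random labels. Our delayed payments adapt their use of auxiliary states with rewards $\pm1$ to equalize values within a cell. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for partially observed models with history-dependent logging. Our models are fully observed and our behavior policies are Markov.

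**Confounding.** The hidden bit in Example 3.1 acts like a memoryless confounder in the sense of Kallus and Zhou (2020), Bruns-Smith (2021) and Kausik et al. (2022). In that literature the confounder is not recorded and the value is not identified. Here it is part of the observed state, the value is identified, and the construction must respect realizability.

**Upper Bounds.** Pairwise tournaments under realizability go back to Xie and Jiang (2021). Amortila et al. (2026) relate aggregated concentrability to coverage in linear evaluation. Van der Laan et al. (2026) test Bellman residuals against pairwise differences with a quadratic penalty, assuming either coercivity or estimated occupancy ratios. For $p=2$, Algorithm 1 is a close variant of their method. Large $p$ and the inequalities in Lemma E.2 are what yield the sharp base.

Theorem 5.3 uses per-decision importance sampling (Precup et al., 2000), stopped at an intermediate layer as in Thomas and Brunskill (2016). Tkachuk et al. (2024, 2025) obtain polynomial bounds from trajectories under the stronger assumption that the value function of every policy is linear.

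## Appendix B. Lifting to Block MDPs

Suppose each layer of an MDP is partitioned into cells, and let $\phi_h$ be the cell visited at layer $h$. The **visible trajectory** is $(\phi_h,a_h,r_h)_{h\le H}$. The **affinity** of two laws $P,P'$ on a finite set is $\sum\sqrt{PP'}$. Affinity is multiplicative over products, and two laws with affinity $b$ have total variation distance at most $\sqrt{1-b^2}$.

**Lemma B.1.** *Let $M_\theta$, $\theta=\pm1$, be MDPs with finitely supported rewards. Suppose they share a state space $\mathcal Z$, a partition into cells and a behavior policy, and that:*

1. *$Q^{\pi_e}(z,a;M_\theta)$ lies in $[-1,1]$ and depends on $z$ only through its cell;*
2. *$J(M_\theta)=\theta v$ for some $v\ge2\varepsilon$;*
3. *the two laws of the visible trajectory have affinity at least $1-\chi$, where $\chi>0$.*

*Then there are finite families $\mathfrak G_\pm$ of realizable problems with a common state space and a common class of size two. Each member of $\mathfrak G_\theta$ has the values, propensities and concentrability coefficients of $M_\theta$, and is exogenous if $M_\theta$ is.*

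*For $n\le1/(128\chi)$, the laws of the data under a uniformly random member of $\mathfrak G_+$ and of $\mathfrak G_-$ are within $1/4$ in total variation. Consequently $N_\varepsilon(\mathfrak G_+\cup\mathfrak G_-)>1/(128\chi)$.*

**Proof.** Take an integer $K\ge 4H/(128\chi)^2$. Attach to the state an index in $[K]$, drawn uniformly and independently at every step. The index affects neither rewards, transitions nor the behavior policy. A Markov policy in this product MDP acts on $\mathcal Z$ as its average over the index, so the concentrability coefficients do not change.

For each cell $\phi$, choose a bijection from $\phi\times[K]$ to the label set $\{\phi\}\times[|\phi|K]$, and rename the states accordingly. Let $\mathfrak G_\theta$ consist of all such renamings of $M_\theta$. By condition 1, its members have the same $Q^{\pi_e}$. The two resulting functions form $\mathcal F$.

Now draw the bijections uniformly and independently. Let $E$ be the event that, in every layer, the $n$ trajectories have distinct indices. It is independent of the latent trajectories, and

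$$
\Pr(E^c)\le Hn^2/(2K)\le1/8 .
$$

Condition on the latent trajectories and on any indices in $E$. The labels observed in each cell then form a uniformly random sequence of distinct labels, independently across cells. So on $E$, the data are obtained from the visible trajectories by a randomization that does not depend on $\theta$. The total variation distance is therefore at most

$$
\tfrac18+\sqrt{1-(1-\chi)^{2n}}\le\tfrac18+\sqrt{2n\chi}\le\tfrac14 .
$$

The events $|\hat J-v|\le\varepsilon$ and $|\hat J+v|\le\varepsilon$ are disjoint. Hence every estimator fails with probability at least $3/8$ on some member. Since $|\hat J-v|+|\hat J+v|\ge2v$, it also has expected error at least $3v/4>\varepsilon$ on some member. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Parameters and the Balancing Function

Put $H'=H-1$, $\lambda=\log\Lambda$ and $\eta=H'^{-1/3}$. The assumption on $H$ gives $\eta\le1/2$ and $(1+\eta)^2\le e^{2\eta}\le\Lambda$. Define

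$$
Z=\frac{\Lambda\lambda}{\Lambda-1},\qquad \tau=\frac{Z-1}{\Lambda-1},\qquad \sigma=\frac{\tau\Lambda}{1-\tau+\tau\Lambda}=\frac{Z-1}{\lambda}.
$$

Since $1<Z<\Lambda$, we have $\tau,\sigma\in(0,1)$. Direct substitution gives

$$
1-\tau+\tau\Lambda=Z,\qquad \lambda\sigma-\log Z=Z-1-\log Z=\log S(\Lambda)>0. \tag{2}
$$

The hidden part of a state is a pair $(s,q)\in\{0,1\}\times\{\alpha,\beta\}$. Its law is determined by $\Pr(s=1)=\tau$ and $\mathbb E[q\mid s]=q_s$, where

$$
q_0=(1+\eta)\alpha,\qquad q_1=\beta/(1+\eta).
$$

Note that $\alpha<q_0\le q_1<\beta$. The behavior policy plays action $1$ with probability $q$. Under the resulting law of $(s,q,a)$, put $\sigma_a=\mathbb E[s\mid a]$. Then

$$
(1-\eta)\sigma_1=\frac{(1-\eta)\tau q_1}{\tau q_1+(1-\tau)q_0}\ge\frac{1-\eta}{(1+\eta)^2}\,\sigma\ge\sigma-3\eta. \tag{3}
$$

**Lemma C.1.** *There is a function $\psi(s,q)$ such that $\mathbb E[\psi\mid s,a]=\sigma_a$ for all $s,a$, and $|\psi-c|\le2/\eta$ for all $c\in[0,1]$.*

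**Proof.** Define

$$
\psi(s,q)=\sigma_1q_s+\sigma_2(1-q_s)+(\sigma_1-\sigma_2)\,\frac{q_s(1-q_s)(q-q_s)}{(\beta-q_s)(q_s-\alpha)} .
$$

The denominator equals $\operatorname{Var}(q\mid s)$. Therefore

$$
\mathbb E[\psi\mid s]=\sigma_1q_s+\sigma_2(1-q_s),\qquad \operatorname{Cov}(\psi,q\mid s)=(\sigma_1-\sigma_2)q_s(1-q_s).
$$

It follows that $\mathbb E[\psi q\mid s]=\sigma_1q_s$ and $\mathbb E[\psi(1-q)\mid s]=\sigma_2(1-q_s)$. This is the first claim.

At $q=\beta$, the fraction in the definition of $\psi$ has absolute value at most $q_s/(q_s-\alpha)\le1+1/\eta$. At $q=\alpha$, its absolute value is at most $q_s/(\beta-q_s)\le1/\eta$. The first two terms of $\psi$ sum to a number in $[0,1]$. Hence $|\psi-c|\le2+1/\eta\le2/\eta$. ∎

### C.2 Construction of the Latent MDPs

Put $\gamma=4\varepsilon\le1/2$, $w=2H'^{2/3}=2/\eta^2$ and $m=\sigma H'-6H'^{2/3}$. For integers $k\ge0$, define

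$$
G_H(k)=\gamma\min\{1,\max\{0,(k-m)/w\}\},
$$

and, for $h<H$,

$$
\Delta_h(k)=(1-\eta)\big(G_{h+1}(k+1)-G_{h+1}(k)\big),\qquad G_h(k)=G_{h+1}(k)+\sigma_1\Delta_h(k).
$$

Equivalently,

$$
G_h(k)=\mathbb E\,G_H\big(k+\mathrm{Bin}(H-h,(1-\eta)\sigma_1)\big). \tag{4}
$$

In particular, $0\le G_h\le\gamma$ and $0\le\Delta_h\le\gamma/w$. The immediate and delayed payments are

$$
y=\Delta_h(k)\,(\sigma_a-\psi(s,q)),\qquad u=\Delta_h(k)\,(\psi(s,q)-s).
$$

By Lemma C.1, $|y|$ and $|u|$ are at most $2\gamma/(w\eta)\le\eta/2$. The same lemma gives, for fixed $h$ and $k$,

$$
\mathbb E[y\mid s,a]=0,\qquad \mathbb E[u\mid a]=0. \tag{5}
$$

For $\theta=\pm1$, the MDP $M_\theta$ is defined as follows.

- **States.** A state in layer $h$ is $(k,b,s,q)$, with $0\le k<h$ and $b\in\{0,\pm\frac12\}$. Its cell is $(k,b)$. The initial cell is $(0,0)$. In every layer, $(s,q)$ is drawn afresh from the law in Section C.1.
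- **Rewards.** The reward is $b+\omega$, where $\omega\in\{\pm\frac12\}$. The mean of $\omega$ is $\theta y$ if $h<H$, and $\theta G_H(k)$ if $h=H$.
- **Transitions.** With probability $1-\eta$, the next cell is $(k+s,0)$. For each $b'\in\{\pm\frac12\}$, the next cell is $(k,b')$ with probability $\eta/2+2b'\theta u$.

The bounds on $y$, $u$ and $G_H$ make these valid distributions. Since $u$ does not depend on the action, $M_\theta$ is exogenous.

### C.3 Value Functions

**Lemma C.2.** *In $M_\theta$ we have $Q^{\pi_e}=b+\theta G_H(k)$ at layer $H$, and*

$$
Q^{\pi_e}\big((k,b,s,q),a\big)=b+\theta\big(G_{h+1}(k)+\sigma_a\Delta_h(k)\big)
$$

*at layers $h<H$. Moreover $|Q^{\pi_e}|\le1$, and $J(M_\theta)=\theta G_1(0)$ with $G_1(0)\ge3\varepsilon$.*

**Proof.** The formula at layer $H$ is the definition of the reward. Suppose the claim holds at layer $h+1$, so that $V^{\pi_e}=b'+\theta G_{h+1}(k')$ there. From a state in layer $h$,

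$$
\mathbb E\,b'=\theta u,\qquad \mathbb E\,G_{h+1}(k')=G_{h+1}(k)+s\Delta_h(k).
$$

The Bellman equation gives

$$
Q^{\pi_e}=b+\theta\big(y+u+G_{h+1}(k)+s\Delta_h(k)\big).
$$

Since $y+u=\Delta_h(k)(\sigma_a-s)$, this is the stated formula. The coefficient of $\theta$ is a convex combination of values of $G_{h+1}$, so $|Q^{\pi_e}|\le\frac12+\gamma\le1$.

For $h=1$, the binomial in (4) has mean at least $\sigma H'-3H'^{2/3}$ by (3), and variance at most $H'/4$. By Chebyshev's inequality, it is at least $\sigma H'-4H'^{2/3}=m+w$ with probability at least $3/4$. Hence $G_1(0)\ge3\gamma/4=3\varepsilon$. ∎

### C.4 The Visible Trajectory

**Lemma C.3.** *The laws of the visible trajectory in $M_+$ and $M_-$ have affinity at least $1-\chi$, where*

$$
\chi=64\,\varepsilon^2\,S(\Lambda)^{-H'}\Lambda^{6H'^{2/3}}.
$$

**Proof.** Fix $h<H$ and condition on the visible history up to the current cell $(k,b)$. The current pair $(s,q)$ is independent of this history. We compute the law of the action $a$, the noise $\omega$ and the next cell.

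For $j\in\{0,1\}$, the probability of $(a,\omega,(k+j,0))$ is

$$
(1-\eta)\Pr(s=j,a)\,\Big(\tfrac12+2\omega\theta\,\mathbb E[y\mid s=j,a]\Big). \tag{6}
$$

For $b'=\pm\frac12$, the probability of $(a,\omega,(k,b'))$ is

$$
\Pr(a)\;\mathbb E\Big[\big(\tfrac12+2\omega\theta y\big)\big(\tfrac\eta2+2b'\theta u\big)\,\Big|\,a\Big]. \tag{7}
$$

By (5), all terms linear in $\theta$ vanish in (6) and (7). The only other occurrence of $\theta$ is through $\theta^2=1$. So the visible trajectory without its last reward has the same law in both MDPs.

Given everything else, the two laws of the last reward have affinity

$$
\sqrt{1-4G_H(k_H)^2}\ \ge\ 1-4\gamma^2\,\mathbf 1\{k_H>m\}.
$$

The final count $k_H$ has law $\mathrm{Bin}(H',(1-\eta)\tau)$. Markov's inequality and (2) give

$$
\Pr(k_H>m)\le\Lambda^{-m}\,\mathbb E\Lambda^{k_H}\le\Lambda^{-m}Z^{H'}=S(\Lambda)^{-H'}\Lambda^{6H'^{2/3}}.
$$

Averaging over the history and using $4\gamma^2=64\varepsilon^2$ proves the lemma. ∎

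**Proof of Theorem 4.1.** Lemmas C.2 and C.3 verify the hypotheses of Lemma B.1. The bound follows because $128\cdot64=2^{13}$. ∎

### C.5 Proof of Corollary 4.2

Use the construction above with horizon $H-1$, $\alpha=2/C$ and $\beta=1-2/C$, so that $\Lambda=C/2-1$. We make two changes.

First, in every nonfinal layer, change the mean of $\omega$ under action $2$ from $\theta y$ to $\theta y-\Delta_h(k)$. Here $\gamma\le1/4$ and $\Delta_h\le1/32$, so this mean lies in $[-\frac12,\frac12]$ and $|Q^{\pi_e}|\le1$ still holds. In (6) and (7), the constant $\frac12$ in the reward factor is replaced by a number that depends on neither $\theta$ nor $(s,q)$. So Lemma C.3 remains valid. Moreover,

$$
Q^{\pi_e}(\cdot,1)-Q^{\pi_e}(\cdot,2)=\Delta_h(k)\big(1+\theta(\sigma_1-\sigma_2)\big)\ge0
$$

in these layers, and the actions tie in the last layer. Thus $\pi_e$ is optimal.

Second, prepend a state with zero reward. From it, action $1$ enters the construction and action $2$ enters a chain with zero rewards. Let $\pi_b$ be uniform on all new states. Every policy satisfies $d_h^\pi(x)\le2\mu_h(x)$, and every action has logging probability at least $\alpha$. Hence $\mathsf C_{\rm all}\le C$. Action $1$ is optimal after the first layer, so $Q^\star=Q^{\pi_e}$.

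Apply Lemma B.1 with $v=G_1(0)\ge3\varepsilon$. Let $\hat p$ be the probability that the returned policy starts with action $1$, averaged over the labels of the initial state. Its suboptimality is at least $v(1-\hat p)$ in $\mathfrak G_+$ and at least $v\hat p$ in $\mathfrak G_-$. Success thus requires $\hat p\ge2/3$ in the first case and $\hat p\le1/3$ in the second. For $n\le1/(128\chi)$, the total variation bound forces a failure probability of at least $3/8$ on some member. ∎

## Appendix D. Proof of Theorem 4.3

Put $\gamma=2\varepsilon\le1/4$, $t=2/C\le1/2$ and $R=\min\{2^H,\sqrt{C2^H}\}$. Let $k\ge1$ be the largest integer with $k\le H-1$ and $2^k\le\sqrt{C2^H}$. Then $2^{k+1}\ge R$.

**Construction.** Each layer $h\le k$ has states $\mathsf x,\mathsf y,\mathsf o$, with cells $\{\mathsf x,\mathsf y\}$ and $\{\mathsf o\}$. All later cells are singletons. The episode starts at $\mathsf x$, and rewards are zero unless specified.

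- In layers $h<k$, action $1$ keeps the state. Action $2$ redraws it from $(\mathsf x,\mathsf y,\mathsf o)$ with probabilities $(t,t,1-2t)$.
- In layer $k$, both actions have the same effect. State $\mathsf x$ moves to $\mathsf u_\pm$ with probability $(1\pm\theta\gamma)/2$. State $\mathsf y$ moves to $\mathsf u_\pm$ with probability $1/4\mp\theta\gamma/2$, and to $\mathsf z$ with probability $1/2$.
- From layer $k$ on, $\mathsf o$ is absorbing. The states $\mathsf u_\pm$ pay $\pm1$ and move to $\mathsf o$.
- At $\mathsf z$ in layers $h<H$, action $1$ keeps the state and action $2$ moves to $\mathsf o$. At $\mathsf z$ in layer $H$, action $1$ pays a reward in $\{\pm1\}$ with mean $4\theta\gamma$.

**Values.** We have $V^{\pi_e}(\mathsf z)=4\theta\gamma$. In layer $k$, state $\mathsf x$ has value $\theta\gamma$, and $\mathsf y$ has value $-\theta\gamma+2\theta\gamma=\theta\gamma$. In earlier layers, action $1$ has value $\theta\gamma$ at $\mathsf x,\mathsf y$ and value $0$ at $\mathsf o$. Action $2$ has value $2t\theta\gamma$ at all three states. So conditions 1 and 2 of Lemma B.1 hold with $v=\gamma$.

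**Concentrability.** Through layer $k$, the policy $\pi_e$ stays at $\mathsf x$, and $\mu_h(\mathsf x)\ge t$. From $\mathsf x$ in layer $k$, the later states do not depend on the actions. Hence $\mu_h(x)\ge t\,d_h^{\pi_e}(x)$ for all $h$ and $x$, which gives $\mathsf C_{\rm e}\le2/t=C$.

**Affinity.** The visible history through layer $k$ has a law that does not depend on $\theta$. With probability $2^{1-k}$, the first $k-1$ actions all equal $1$. The state is then $\mathsf x$, and the conditional affinity of the remaining trajectory is $\sqrt{1-\gamma^2}\ge1-\gamma^2$.

On any other history ending in the cell $\{\mathsf x,\mathsf y\}$, the two states are equally likely, because the state was redrawn at the last use of action $2$. The next state is then $\mathsf u_+,\mathsf u_-,\mathsf z$ with probabilities $3/8,3/8,1/4$, for both signs.

The only remaining dependence on $\theta$ is in the final reward at $\mathsf z$. This reward is reached with probability at most $(t/2)2^{k-H}$, and its two laws have affinity at least $1-16\gamma^2$. The total affinity is therefore at least

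$$
1-\gamma^2\big(2^{1-k}+8t\,2^{k-H}\big)\ \ge\ 1-\frac{20\gamma^2}{R}\ =\ 1-\frac{80\varepsilon^2}{R}.
$$

Lemma B.1 completes the proof, since $128\cdot80\le2^{14}$. ∎

## Appendix E. Proofs of the Upper Bounds

We use Bernstein's inequality in the following form. If $|X|\le b$, then with probability at least $1-2e^{-\iota}$,

$$
|\widehat{\mathbb E}X-\mathbb EX|\le\sqrt{2\,\mathbb E[X^2]\,\iota/n}+4b\iota/(3n).
$$

### E.1 The Guarantee of the Tournament

Put $f^\star=Q^{\pi_e}$, $\nu_h(x)=\mu_h(x,1)$, $\iota=\log(4H|\mathcal F|^2/\delta)$ and $\varepsilon_0=14\iota/(\xi n)$. For a measure $\nu$, write $\nu(F)=\sum_x\nu(x)F(x)$. Population expectations treat $\hat f$ as fixed.

**Lemma E.1.** *With probability at least $1-\delta/2$, the function $g=(v_{\hat f}-V^{\pi_e})/2$ satisfies, for every $h$,*

$$
\mathbb E\Big[\mathbf 1\{a_h=1\}\,\langle g(x_h)\rangle\,\big(g(x_{h+1})-(1-\xi)g(x_h)\big)\Big]\ge-\varepsilon_0. \tag{8}
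$$

**Proof.** Fix $f,f',h$ and let $\tilde g=(v_f-v_{f'})/2$. Since $|\tilde g|\le1$ and $p\ge2$, we have $|X_h|\le4$ and $\mathbb EX_h^2\le16\,\nu_h(|\tilde g|^p)$. Apply Bernstein's inequality, the arithmetic–geometric mean inequality and a union bound. With probability at least $1-\delta/2$, for all $f,f',h$,

$$
|\widehat{\mathbb E}X_h(f,f')-\mathbb EX_h(f,f')|\le\xi\,\nu_h(|\tilde g|^p)+\varepsilon_0. \tag{9}
$$

For $f=f^\star$, the Bellman equation gives $\mathbb EX_h(f^\star,f')=-\xi\nu_h(|\tilde g|^p)$. By (9), all empirical scores of $f^\star$ are at most $\varepsilon_0$. The same then holds for $\hat f$.

Applying the Bellman equation and (9) to the pair $(\hat f,f^\star)$ gives

$$
2\,\mathbb E\big[\mathbf 1\{a_h=1\}\langle g(x_h)\rangle(g(x_h)-g(x_{h+1}))\big]-\xi\nu_h(|g|^p)\le\xi\nu_h(|g|^p)+2\varepsilon_0 .
$$

Since $\langle g\rangle g=|g|^p$, this rearranges to (8). ∎

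### E.2 Two Pointwise Inequalities

**Lemma E.2.** *Let $\kappa$ be as in the corresponding case of Theorem 5.1.*

*(a) There is $c\in(0,p/\alpha]$ such that, for all real $s,t$ and all $q\in[\alpha,\beta]$,*

$$
|t|^p\ge\kappa^{-1}|s|^p+c\,q\,\langle s\rangle(t-s).
$$

*(b) There are $\eta\in(0,1)$ and $c\in(0,ep]$ such that, for all real $s,t$ and all $w\in[0,C]$,*

$$
\big((1-\eta)w+\eta\big)|t|^p\ge\kappa^{-1}w\,|s|^p+c\,\langle s\rangle(t-s).
$$

**Proof.** Put $\zeta=1/(p-1)$ and $\varphi(y)=y(1+\zeta-y^\zeta)/\zeta$ for $y>0$. The function $\varphi$ is concave. The convex function $|t|^p$ lies above its tangent at $y^\zeta s$, which gives

$$
|t|^p\ge\varphi(y)\,|s|^p+p\,y\,\langle s\rangle(t-s). \tag{10}
$$

*Part (a).* If $\Lambda=1$, take $y=1$ in (10). Otherwise let $\lambda=\log\Lambda$ and

$$
B(x)=\log\frac{\Lambda^x-1}{\lambda x},\qquad B(0)=0.
$$

This is the cumulant generating function of the uniform law on $[0,\lambda]$. Hence $B$ is increasing and $0\le B''\le\lambda^2/4$. Define $y_0\in(0,1]$ by

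$$
y_0^\zeta=\frac{(1+\zeta)(\Lambda-1)}{\Lambda^{1+\zeta}-1}=e^{B(1)-B(1+\zeta)}.
$$

Substitution shows that $\varphi(y_0)=\varphi(\Lambda y_0)=y_0\Lambda\,e^{B(\zeta)-B(1+\zeta)}$. Therefore

$$
\begin{aligned}
-\log\varphi(y_0)&=\frac{B(1+\zeta)-B(1)}{\zeta}+\big(B(1+\zeta)-B(\zeta)\big)-\lambda\\
&\le\Big(B'(1)+\frac{\zeta\lambda^2}8\Big)+\Big(B(1)+\frac{\zeta\lambda^2}4\Big)-\lambda .
\end{aligned}
$$

With $Z$ as in Section C.1, we have $B'(1)=Z-1$ and $B(1)-\lambda=-\log Z$. By (2), the right side equals $\log\kappa$. Concavity then gives $\varphi\ge1/\kappa$ on $[y_0,\Lambda y_0]$. Apply (10) with $y=y_0q/\alpha$, and take $c=py_0/\alpha$.

*Part (b).* Write $\bar S=\bar S(C)$ and $L=1+\log\bar S$. Then $C-1+e^L=e\bar SL$. Put

$$
\eta=\frac{C}{C-1+e^L},\qquad y_1=(1+\zeta)^{1/\zeta}\le e,\qquad c=p\eta y_1 .
$$

Both sides of the claim are affine in $w$, so it suffices to check $w=0$ and $w=C$.

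For $w=0$, use (10) with $y=y_1$, note that $\varphi(y_1)=0$, and multiply by $\eta$.

For $w=C$, we have $(1-\eta)C+\eta=\eta e^L$. Use (10) with $y=y_1e^{-L}$ and multiply by $\eta e^L$. The last term then has coefficient $c$. The coefficient of $|s|^p$ is

$$
\eta\,(1+\zeta)^{1+1/\zeta}\,\frac{1-e^{-\zeta L}}{\zeta}\ \ge\ \eta\,eL\,e^{-\zeta L/2}\ =\ \frac{C}{\bar S}\,e^{-\zeta L/2}\ =\ \frac C\kappa .
$$

Here we used $(1+\zeta)^{1+1/\zeta}\ge e$ and $1-e^{-x}\ge xe^{-x/2}$ for $x\ge0$. ∎

### E.3 Proof of Theorem 5.1

Work on the event of Lemma E.1. Let $P$ be the kernel $T(\cdot\mid\cdot,1)$. For a transition from $x$ to $x'$, we apply Lemma E.2 with $s=(1-\xi)g(x)$ and $t=g(x')$. By (8),

$$
\sum_{x,x'}\nu_h(x)P(x'\mid x)\,\langle s\rangle(t-s)\ge-\varepsilon_0 . \tag{11}
$$

In each case we construct measures $m_h$, with $m_1=\rho$, such that $U_h=m_h(|g|^p)$ satisfies

$$
U_{h+1}\ge(1-\xi)^p\kappa^{-1}U_h-c\,\varepsilon_0 . \tag{12}
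$$

*Case (a).* Let $m_h$ be the state marginal of $\mu_h$. By assumption $m_hP=m_{h+1}$. Integrate Lemma E.2(a), with $q=\pi_b(1\mid x)$, against $m_h(x)P(x'\mid x)$. Since $q\,m_h=\nu_h$, inequality (11) gives (12).

*Case (b).* Define $m_{h+1}=((1-\eta)m_h+\eta\nu_h)P$. Regard $\mu_j$ as a measure on states, so that $\nu_j\le\mu_j$. By induction, $m_h$ is pointwise at most a convex combination of the measures $\mu_jP^{h-j}$ with $j\le h$.

Each such measure is the state occupancy of the policy that follows $\pi_b$ before layer $j$ and plays action $1$ from layer $j$ on. All-policy concentrability therefore gives $m_h\le C\nu_h$. Integrate Lemma E.2(b), with $w=m_h(x)/\nu_h(x)$, against $\nu_h(x)P(x'\mid x)$. Together with (11), this gives (12).

*Conclusion.* We have $U_{H+1}=0$, $\kappa\ge1$, $(1-\xi)^{pH}\ge1/2$ and $c\le3pA$. Iterating (12) backwards yields

$$
U_1\le2H\kappa^Hc\,\varepsilon_0\le\frac{168\,A\,p^2H^2\kappa^H\iota}{n}\le(\varepsilon/4)^p .
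$$

Hence $|\mathbb E_\rho v_{\hat f}-J|\le2U_1^{1/p}\le\varepsilon/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every $f\in\mathcal F$ satisfies

$$
|\widehat{\mathbb E}v_f(x_1)-\mathbb E_\rho v_f|\le\sqrt{2\iota/n}\le\varepsilon/2 .
$$

Adding the two errors proves the theorem. ∎

### E.4 Proof of Theorem 5.3

Put $\iota=\log(4|\mathcal F|/\delta)$, $V=V^{\pi_e}$ and $W_{i:j}=\prod_{l=i}^j2\cdot\mathbf 1\{a_l=1\}$. Fix $0\le k<H$ and let $D=2^{H-k}$.

**The late part.** The return $Y=\sum_{h>k}W_{k+1:h}\,r_h$ satisfies $\mathbb E[Y\mid x_{k+1}]=V(x_{k+1})$ and $|Y|\le2D$. By Minkowski's inequality,

$$
\mathbb E[Y^2\mid x_{k+1}]\le\Big(\sum_{j=1}^{H-k}2^{j/2}\Big)^2\le12D .
$$

Let $\hat f$ minimize $\widehat{\mathbb E}(v_f(x_{k+1})-Y)^2$ over $\mathcal F$. The excess loss of $f$ is $\ell_f=(v_f-V)(v_f+V-2Y)$, with the functions evaluated at $x_{k+1}$. It satisfies

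$$
\mathbb E\ell_f=\mathbb E_{\mu_{k+1}}(v_f-V)^2,\qquad |\ell_f|\le12D,\qquad \mathbb E\ell_f^2\le104D\,\mathbb E\ell_f .
$$

By Bernstein's inequality, with probability at least $1-\delta/2$ we have $\mathbb E\ell_f\le2\widehat{\mathbb E}\ell_f+O(D\iota/n)$ for all $f$. Realizability gives $\widehat{\mathbb E}\ell_{\hat f}\le0$. By the Cauchy–Schwarz inequality and concentrability,

$$
\big|\mathbb E_{d^{\pi_e}_{k+1}}[v_{\hat f}-V]\big|=O\big(\sqrt{CD\iota/n}\big).
$$

**The early part.** Define

$$
\Gamma_f=\sum_{h\le k}W_{1:h}r_h+W_{1:k}\,v_f(x_{k+1}),
$$

and return $\hat J=\widehat{\mathbb E}\,\Gamma_{\hat f}$. We have $\mathbb E\Gamma_f=J+\mathbb E_{d^{\pi_e}_{k+1}}[v_f-V]$. As above, both $|\Gamma_f|$ and $\mathbb E\Gamma_f^2$ are $O(2^k)$. A second application of Bernstein's inequality, uniformly over $\mathcal F$, gives with total probability at least $1-\delta$

$$
|\hat J-J|=O\Big(\sqrt{\frac{(2^k+C2^{H-k})\,\iota}{n}}+\frac{2^k\iota}{n}\Big).
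$$

If $C<2^H$, choose $k$ with $2^k\le\sqrt{C2^H}<2^{k+1}$. Then $2^k+C2^{H-k}\le3\sqrt{C2^H}$, which gives the claim.

If $C\ge2^H$, take $k=H$ and omit the regression. The estimator is then unbiased, and $O(2^H\iota/\varepsilon^2)$ trajectories suffice. ∎
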